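# On a Short Proof of the Penalty and Stability Characterizations of Proper Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization problems with finitely many real-valued objectives on an arbitrary set are considered. Huang and Yang showed that an efficient solution is properly efficient in Geoffrion's sense if and only if an associated scalar program with positive weights has an exact penalty function, and if and only if that program is globally stable. A short, self-contained proof of both characterizations is given. When the change in the objective vector is split into a gain and a loss, each of the three definitions says that the gain is bounded by a constant multiple of the loss. Only the norms and the constants differ.

**Key words:** Multiobjective optimization, Proper efficiency, Exact penalty function, Stability, Equivalent norms

## 1. Introduction

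The subject of this note is the multiobjective program

$$\text{(MOP)}\qquad \min\ f(x)\quad \text{s.t.}\quad x\in X,$$

where $X$ is a nonempty set and $f=(f_1,\dots,f_l):X\to R^l$. No convexity, continuity or closedness is assumed. Inequalities between vectors are read componentwise.

Two solution concepts are needed, the second of which is due to Geoffrion [6].

DEFINITION 1.1. A point $x^*\in X$ is *efficient* for (MOP) if every $x\in X$ with $f(x)\leqslant f(x^*)$ satisfies $f(x)=f(x^*)$.

DEFINITION 1.2. An efficient point $x^*$ is *properly efficient* if some $M>0$ has the following property: whenever $x\in X$ and $f_i(x)<f_i(x^*)$, there is an index $j$ with $f_j(x)>f_j(x^*)$ and

$$f_i(x^*)-f_i(x)\leqslant M\,[f_j(x)-f_j(x^*)].$$

For convex problems, Benson and Morin [1] related proper efficiency to the stability of scalar programs. Choo and Atkins [4] treated nonconvex problems through approximation of an ideal point. Huang and Yang [8, Theorems 3.1 and 3.2] proved, without convexity, that proper efficiency of an efficient point is equivalent both to exact penalization and to stability of a single scalar program. Their proof combines three equivalences: stability with exactness, efficiency with scalar optimality, and proper efficiency with exactness. Five of the six implications are argued by contradiction, three of them with sequences. Pourkarimi and Karimi [10] later gave scalarization and stability characterizations of quasi-proper efficiency.

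Another line of work passes through cones. Weidner [11] described proper efficiency as efficiency with respect to polyhedral cones. Zamani and Soleimani-damaneh [12] obtained general scalarization theorems, which cover the conic scalarization of Kasimbeyli [9]. Their proofs use a nonsmooth mean value theorem and the equivalence of Geoffrion's definition with those of Benson and Henig, and they do not treat stability.

The idea of expressing proper efficiency by a norm inequality is also known. It underlies the super efficiency of Borwein and Zhuang [2], and Ginchev et al. [7] related trade-offs to estimates for the oriented distance. We borrow this idea, together with the separation of improved objectives from the others that appears in the necessity proof of [8, Theorem 3.1].

The point of this note is that exactness and stability, once their definitions are written out, are norm inequalities of the same kind. Both theorems of Huang and Yang then follow at once from a comparison of three norms on $R^l$. The proof uses no sequence, no argument by contradiction and no cited result. Section 2 defines the scalar notions, Section 3 gives the proof, and Section 4 examines the hypotheses.

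## 2. Stability and exact penalization of the scalar program

Fix $x^*\in X$ and $\lambda\in\operatorname{int}R^l_+$. We use the norms

$$\|y\|_\infty=\max_i|y_i|,\qquad \|y\|_1=\sum_{i=1}^l|y_i|,\qquad \|y\|_\lambda=\sum_{i=1}^l\lambda_i|y_i|.$$

With $\mu=\min_i\lambda_i>0$ and $\sigma=\sum_i\lambda_i$, termwise comparison gives

$$\mu\|y\|_\infty\leqslant\mu\|y\|_1\leqslant\|y\|_\lambda\leqslant\sigma\|y\|_\infty. \tag{1}$$

Put $g=\sum_i\lambda_if_i$. The scalar program of [8] is

$$(P_\lambda)\qquad \min\ g(x)\quad\text{s.t.}\quad x\in X,\quad f(x)\leqslant f(x^*).$$

Relaxing its constraints by $u\in R^l_+$ gives the optimal value

$$\gamma(u)=\inf\{g(x): x\in X,\ f(x)-f(x^*)\leqslant u\}\in[-\infty,+\infty).$$

The next two notions are those of [8], with the denominator in the stability inequality cleared.

DEFINITION 2.1. The program $(P_\lambda)$ is *stable* if $\gamma(0)$ is finite and, for some $M>0$,

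$$\gamma(u)\geqslant\gamma(0)-M\|u\|_1,\qquad\forall u\in R^l_+.$$

DEFINITION 2.2. The program $(P_\lambda)$ has an *exact penalty function* at $x^*$ if, for some $M>0$, the point $x^*$ minimizes over $X$ the function

$$p_M(x)=g(x)+M\max\{f_1(x)-f_1(x^*),\dots,f_l(x)-f_l(x^*),0\}.$$

## 3. Characterizations of proper efficiency

THEOREM 3.1 (Huang and Yang [8], Theorems 3.1 and 3.2). *For any $\lambda\in\operatorname{int}R^l_+$ and any efficient point $x^*$ of (MOP), the following are equivalent:*

*(a) $x^*$ is properly efficient;*

*(b) $(P_\lambda)$ has an exact penalty function at $x^*$;*

*(c) $(P_\lambda)$ is stable.*

*Proof.* Define the gain and loss vectors $G(x),L(x)\in R^l_+$ by

$$G_i(x)=\max\{f_i(x^*)-f_i(x),0\},\qquad L_i(x)=\max\{f_i(x)-f_i(x^*),0\}.$$

Since $f(x)-f(x^*)=L(x)-G(x)$,

$$g(x)-g(x^*)=\|L(x)\|_\lambda-\|G(x)\|_\lambda. \tag{2}$$

We write out each definition, with its constant $M$, in this notation.

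In (a), every positive $G_i(x)$ must be at most $M$ times some component of $L(x)$, or equivalently $M$ times the largest one. That is,

$$\|G(x)\|_\infty\leqslant M\|L(x)\|_\infty,\qquad\forall x\in X. \tag{3}$$

In (b), the requirement is $g(x)+M\|L(x)\|_\infty\geqslant g(x^*)$. By (2), this is

$$\|G(x)\|_\lambda\leqslant\|L(x)\|_\lambda+M\|L(x)\|_\infty,\qquad\forall x\in X. \tag{4}$$

In (c), we have $\gamma(0)=g(x^*)$, since by efficiency $f(x)=f(x^*)$ at every feasible point of $(P_\lambda)$. For $u\geqslant0$, the constraint $f(x)-f(x^*)\leqslant u$ means $u\geqslant L(x)$. So the requirement is $g(x)+M\|u\|_1\geqslant g(x^*)$ for all $x\in X$ and all $u\geqslant L(x)$. The left side is smallest at $u=L(x)$. By (2), the requirement is therefore

$$\|G(x)\|_\lambda\leqslant\|L(x)\|_\lambda+M\|L(x)\|_1,\qquad\forall x\in X. \tag{5}$$

By (1), each of (3), (4) and (5) holds for some $M>0$ if and only if, for some $C>0$,

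$$\|G(x)\|_\lambda\leqslant C\|L(x)\|_\lambda,\qquad\forall x\in X. \tag{6}$$

Explicitly, (3) gives (6) with $C=\sigma M/\mu$, and (4) or (5) gives it with $C=1+M/\mu$. Conversely, (6) gives (3) with $M=\sigma C/\mu$, and gives (4) and (5) with $M=\sigma C$. □

REMARK 3.1. If $M$ is a trade-off bound as in Definition 1.2, then (1) and (3) yield $\|G(x)\|_\lambda\leqslant\sigma M\|L(x)\|_\infty$. Hence $\sigma M$ is both an exact penalty parameter and a stability constant.

REMARK 3.2. In [8], $X$ is a closed subset of $R^n$. Here it is arbitrary, so in particular it may be replaced by its intersection with any neighbourhood of $x^*$. This gives the corresponding statement for locally properly efficient points.

## 4. The role of the hypotheses

The proof used the efficiency of $x^*$, the availability of every $L(x)$ as a perturbation, and the comparison (1). The following examples show that the corresponding hypotheses cannot be dropped.

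EXAMPLE 4.1 (Efficiency). Statement (b) implies efficiency by itself, because $L(x)=0$ forces $G(x)=0$ in (4). Statement (c) does not. Take $X=\{0,1\}$, $f(x)=(x,x)$ and $x^*=1$. Then $\gamma\equiv0$, so $(P_\lambda)$ is stable, but $x^*$ is not efficient.

EXAMPLE 4.2 (Large perturbations). Take $X=\{0\}\cup[1,+\infty)$, $f(x)=(x,-x^2)$ and the efficient point $x^*=0$. If $u\geqslant0$ and $\|u\|_1<1$, only $x=0$ satisfies the relaxed constraints, so $\gamma(u)=\gamma(0)$. However, $\|G(x)\|_\infty/\|L(x)\|_\infty=x$ is unbounded for $x\geqslant1$, and $x^*$ is not properly efficient. Thus Definition 2.1 cannot be restricted to small $u$.

EXAMPLE 4.3 (Finitely many objectives). Geoffrion's notion is known to behave differently for infinitely many objectives; see Engau [5]. Let the objectives be indexed by $i=1,2,\dots$, let $\lambda_i=2^{-i}$, and let $e_i$ be the $i$th unit sequence. On $X=\{0,2,3,\dots\}$, put

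$$f(0)=0,\qquad f(k)=e_1-2^{k-1}e_k\quad(k\geqslant2).$$

The point $x^*=0$ is efficient and $g\equiv0$, so the analogues of (b) and (c) hold. Yet the trade-off at $k$ equals $2^{k-1}$, so (a) fails. Here no $\mu>0$ satisfies (1).

## 5. Conclusions

For finitely many objectives, positive weights and an efficient reference point, we rewrote proper efficiency, exact penalization and global stability as the inequalities (3), (4) and (5). Each bounds the gain vector by a multiple of the loss vector. The two characterizations of Huang and Yang thus follow, at full strength, from the elementary comparison (1).
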